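# A short convergence proof for proximal average incremental gradient descent with convex composite penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** Cheung and Lou (2017) combined the SAGA gradient estimator with an average of proximal maps. They established a sublinear rate for general convex loss and a linear rate for strongly convex loss. We derive both rates from one elementary inequality, which bounds the objective error by the terms that the usual SAGA distance recursion already dissipates. The proof needs no approximation theorem for the proximal average, no separate descent estimate, and no value of the surrogate objective. The general convex theorem is recovered for all of its step sizes, with half the error. The strongly convex theorem has an incorrect iteration count as printed. We prove the corrected statement, with the original contraction factor whenever the original parameter conditions can be met, and with an explicit linear rate for every step size below $1/(2L)$.

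**Keywords** Empirical risk minimization · Composite regularizer · Proximal average · SAGA

## 1 Introduction

Structured penalties in empirical risk minimization (ERM) are often averages of nonsmooth functions. Each function has a cheap proximal map, but the average does not. The proximal average (PA) technique (Bauschke et al. 2008; Yu 2013) uses the average of the individual maps instead. The method IncrePA of Cheung and Lou (2017) couples this step with SAGA (Defazio et al. 2014). Their main result is its convergence for convex penalties, given in their Theorems 1 and 2. Their third theorem applies a result of Mairal (2014) to a different algorithm and is not considered here.

The original proof has two layers. The first analyzes SAGA on a surrogate problem. It imports three lemmas from Defazio et al. (2014), including separate estimates for the distance and the objective, and then verifies seven sign conditions on the parameters of a Lyapunov function. The second layer returns to the true objective through the approximation bound of Yu (2013).

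Later work has shortened the first layer. For linear convergence, Condat and Richtárik (2021) treat proximal SAGA, while Zhu et al. (2026) and Fareed and Lodhi (2026) give short proofs without a penalty. For general convex loss, Khaled et al. (2020) and Salim et al. (2022) cover a whole class of estimators. The latter analysis (their Theorem 5.1 and Remark 5.2) is the closest to ours. It measures the distance *before* the proximal step, using an identity for the splitting of Davis and Yin (2017), and we adopt this choice of distance. With the usual SAGA constants, however, both general convex results need a step size of at most $1/(8L)$. Both also assume an exact proximal map, so the second layer is still required for IncrePA.

The surrogate has been avoided before in the deterministic case. Following Bertsekas (2011), Kamilov (2015) analyzes averaged proximal steps directly through subgradients. His argument assumes that the loss gradients are bounded, and their bound enters the final error.

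Here we give a proof with a single layer. We also start from subgradients, but center the individual proximal points at their mean. The cross terms then cancel, and the remaining error depends only on the penalty. The resulting inequality, (14) below, turns the standard distance recursion into both convergence theorems.

Section 2 fixes the assumptions and Sect. 3 recalls the method. Section 4 states the results and relates them to the original ones. Section 5 concludes, and the Appendix contains all proofs.

## 2 Preliminaries

**Notation** The norm $\|\cdot\|$ is Euclidean. The indices $i$, $k$ and $t$ refer to samples, penalty components and iterations. The problem is

$$\min_{x\in\mathbb R^d}F(x)=l(x)+r(x),\qquad l=\frac1n\sum_{i=1}^n l_i,\qquad r=\sum_{k=1}^K\alpha_kr_k, \tag{1}$$

where $\alpha_k\ge0$ and $\sum_k\alpha_k=1$.

**Smooth loss function** The first assumption holds throughout. The second is used only for linear convergence.

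**Assumption 1** Each $l_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2** Each $l_i$ is $\mu$-strongly convex, with $0<\mu\le L$.

Write $g=\nabla l_i(x)-\nabla l_i(y)$ and $z=x-y$. We use the textbook inequalities (Nesterov 2004, Theorem 2.1.5)

$$\|g\|^2\le L\langle g,z\rangle\le L^2\|z\|^2, \tag{2}$$

$$\|g\|^2\le 2L\big(l_i(x)-l_i(y)-\langle\nabla l_i(y),z\rangle\big), \tag{3}$$

and, under Assumption 2 (Nesterov 2004, Theorem 2.1.12),

$$\|g\|^2+\mu L\|z\|^2\le(L+\mu)\langle g,z\rangle. \tag{4}$$

**Composite penalty** The following assumption also holds throughout.

**Assumption 3** Each $r_k:\mathbb R^d\to\mathbb R$ is convex and $M_k$-Lipschitz. We put $\bar M^2=\sum_k\alpha_kM_k^2$.

For a step size $\eta>0$, let $P^\eta_{r_k}(w)$ be the minimizer $p$ of $r_k(p)+\|p-w\|^2/(2\eta)$. Then $(w-p)/\eta$ is a subgradient of $r_k$ at $p$, and $P^\eta_{r_k}$ is nonexpansive (Moreau 1965).

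## 3 Overview of PA and the incremental gradient method

### 3.1 Proximal average

The map $P=\sum_k\alpha_kP^\eta_{r_k}$ is nonexpansive, being an average of nonexpansive maps. The PA $\hat r$ is a convex function whose proximal map is $P$. Cheung and Lou measure the error at a minimizer $\hat x^*$ of the surrogate $\hat f=l+\hat r$, which is assumed to exist. Its optimality condition is

$$\hat x^*=P(w^*),\qquad w^*=\hat x^*-\eta\nabla l(\hat x^*). \tag{5}$$

Theorems 1 and 2 below hold for any point satisfying (5). The function $\hat r$ serves only to identify this point with the one in the original statements.

### 3.2 Incremental gradient descent

**Algorithm 1** (IncrePA, Cheung and Lou 2017) Start from $x^0$, with $\phi_i^0=x^0$ for all $i$. For $t=0,1,\dots$:

1. Draw $j$ uniformly from $\{1,\dots,n\}$, independently of the past.
2. Form $G^t=\nabla l_j(x^t)-\nabla l_j(\phi_j^t)+\frac1n\sum_i\nabla l_i(\phi_i^t)$.
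3. Set $w^{t+1}=x^t-\eta G^t$ and $x^{t+1}=P(w^{t+1})$.
4. Set $\phi_j^{t+1}=x^t$, and $\phi_i^{t+1}=\phi_i^t$ for $i\ne j$.

## 4 Convergence for ERM with convex composite penalty

### 4.1 Analysis of IncrePA

Let $Q^0=l(x^0)-l(\hat x^*)-\langle\nabla l(\hat x^*),x^0-\hat x^*\rangle$, and define

$$\tau=2\eta L,\qquad \delta=\frac{\eta\bar M^2}{4},\qquad B_\theta=\frac{\|x^0-\hat x^*\|^2}{2\eta}+\theta n\tau Q^0. \tag{6}$$

**A. General convex objectives**

**Theorem 1** *Under Assumptions 1 and 3, let $\eta<1/(2L)$. For every $t\ge1$, the average $\bar x^t=\frac1t\sum_{s=1}^tx^s$ satisfies*

$$\mathbb E[F(\bar x^t)]-F(\hat x^*)\le\delta+\frac{B_1}{(1-\tau)t}. \tag{7}$$

**B. Strongly convex objectives**

**Theorem 2** *Under Assumptions 1–3, let $\eta<1/(2L)$. Suppose that $0<\rho\le\eta\mu$, $n\rho<1$ and*

$$\frac\rho\tau+\frac{\tau(1+\theta)}2\le1,\qquad\text{where }\theta=\frac1{1-n\rho}. \tag{8}$$

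*Then, for every $t\ge1$,*

$$\mathbb E[F(x^t)]-F(\hat x^*)\le\delta+(1-\rho)^tB_\theta. \tag{9}$$

*The choice $\rho=(1-\tau)\min\{\eta\mu,1/n\}$ is always allowed.*

**C. The original parameters**

Put $q=0$ in the general convex case and $q=\mu/L<1$ in the strongly convex case. The parameters of Cheung and Lou are

$$c_1=\frac1{2\eta n(1-q)},\qquad c_2=c_1\eta\Big(\frac1{\tau\beta}-1\Big),\qquad\frac1\kappa=\frac{2\tau}{1+\tau}\,\eta\mu,\qquad1\le\beta<\frac1\tau, \tag{10}$$

where the upper bound on $\beta$ says that $c_2>0$. Their initial quantities are

$$S^0=Q^0+\Big(c_1+\frac{c_2}\eta\Big)\|x^0-\hat x^*\|^2,\qquad T^0=S^0+c_2\big(\hat f(x^0)-\hat f(\hat x^*)\big)\ge S^0.$$

In the strongly convex case, their proof requires $\beta$ to satisfy their condition (60), which is equivalent to

$$1-\frac n\kappa\ge\frac{1+1/\beta}{2\beta(1-q)}. \tag{11}$$

**Corollary 1** *Under Assumptions 1 and 3, let $\epsilon>0$, $\eta<1/(2L)$ and $\eta\bar M^2\le2\epsilon$.*

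*(a) For every $\beta$ in (10) and every $t\ge1$ with $t\ge S^0/(c_2\epsilon)$, we have $\mathbb E[F(\bar x^t)]-F(\hat x^*)\le\epsilon$.*

*(b) Under Assumption 2, there is a $\beta$ in (10) such that $\mathbb E[F(x^t)]-F(\hat x^*)\le3\epsilon/2$ for every $t\ge1$ with*

$$t\ge\frac{\log\big(T^0/(c_2\epsilon)\big)}{-\log(1-1/\kappa)}.$$

*Every $\beta$ in (10) that satisfies (11) has this property.*

### 4.2 Discussion

**Remark 1** Part (a) is Theorem 1 of Cheung and Lou, with $\epsilon$ in place of $2\epsilon$. Part (b) is their Theorem 2 with a corrected iteration count, with $3\epsilon/2$ in place of $2\epsilon$, and without the restriction $\eta<1/(2n\mu)$. Lemma 1 below also gives $F(\hat x^*)\le\inf F+\delta$. Both conclusions therefore hold with error $2\epsilon$ relative to the true optimal value.

**Remark 2** A correction in part (b) is necessary. The printed count $(1-1/\kappa)\log(T^0/\epsilon)$ has a misprinted prefactor, and the factor $c_2$ is dropped in their inequality (56). In fact, no multiple of $\log(T^0/\epsilon)$ is sufficient.

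To see this, take $d=K=1$, $n=400$, $l_i(x)=x^2/800$ and $r(x)=|x|$, with $L=1$, $\mu=1/400$, $\eta=1/4$ and $x^0=20$. Then $\hat x^*=0$, and $1/2<T^0<5$ for every $\beta$ in (10). With $\epsilon=T^0$, all their step size restrictions hold and the logarithm vanishes. Yet $F(x^0)$ and $F(x^1)$ both exceed $19>2\epsilon$, while $F(\hat x^*)=0$.

**Remark 3** Condition (11) cannot be met on the whole printed range of step sizes. It forces $\tau(1+\tau)<2(1-q)$, which fails when $\tau$ is close to 1. The original proof does not apply there. Theorem 2 still gives an explicit linear rate, and part (b) still holds. However, our $\beta$ then depends on $\epsilon$, so we do not claim the asymptotic factor $1-1/\kappa$ in that region.

## 5 Conclusion

For IncrePA, one quantity both bounds the objective error, up to $\delta$, and is dissipated by the SAGA recursion. Summing it gives the general convex rate. Bounding it by the squared distance before the proximal step gives the strongly convex rate. Beyond nonexpansiveness, the composite penalty enters only through one completion of a square.

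## Appendix: Proof of Theorems 1 and 2

All expectations are over the whole run. Define

$$X_t=\mathbb E\|x^t-\hat x^*\|^2,\qquad W_t=\mathbb E\|w^t-w^*\|^2,\qquad C_t=\mathbb E\langle\nabla l(x^t)-\nabla l(\hat x^*),x^t-\hat x^*\rangle,$$

$$A_t=\frac1n\sum_i\mathbb E\|\nabla l_i(x^t)-\nabla l_i(\hat x^*)\|^2,\qquad H_t=\frac1n\sum_i\mathbb E\|\nabla l_i(\phi_i^t)-\nabla l_i(\hat x^*)\|^2,$$

with the convention $W_0=X_0$. Nonexpansiveness of $P$, (2) and (3) give, respectively,

$$X_t\le W_t,\qquad A_t\le LC_t\le L^2X_t,\qquad H_0\le2LQ^0. \tag{12}$$

**Lemma 1** *If $x=P(w)$, then for every $y$,*

$$\eta\big(F(x)-F(y)-\delta\big)\le\langle w-x+\eta\nabla l(x),\,x-y\rangle. \tag{13}$$

*Consequently $F(\hat x^*)\le\inf F+\delta$, and for $t\ge1$,*

$$2\eta\big(\mathbb E[F(x^t)]-F(\hat x^*)-\delta\big)\le W_t-X_t+2\eta C_t. \tag{14}$$

*Proof* Write $P^\eta_{r_k}(w)=x+d_k$, so that $\sum_k\alpha_kd_k=0$. Lipschitz continuity and the subgradient inequality at $x+d_k$ give

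$$\eta\big(r_k(x)-r_k(y)\big)\le\eta M_k\|d_k\|+\langle w-x-d_k,\,x-y+d_k\rangle.$$

Average with weights $\alpha_k$. The terms linear in $d_k$ cancel, and $\eta M_k\|d_k\|-\|d_k\|^2\le\eta^2M_k^2/4$. Hence $\eta(r(x)-r(y)-\delta)\le\langle w-x,x-y\rangle$. Together with $l(x)-l(y)\le\langle\nabla l(x),x-y\rangle$, this proves (13).

For $w=w^*$, the right side of (13) vanishes by (5), which gives the first consequence. For $w=w^t$ and $y=\hat x^*$, put $v=w^t-w^*$ and $z=x^t-\hat x^*$. The right side is then

$$\langle v-z,z\rangle+\eta\langle\nabla l(x^t)-\nabla l(\hat x^*),z\rangle,$$

and $2\langle v-z,z\rangle\le\|v\|^2-\|z\|^2$ yields (14). □

The next lemma is the standard SAGA calculation (Defazio et al. 2014; Hofmann et al. 2015). Combining it with (2) is also the known way to reach step sizes up to $1/(2L)$ (see Morin and Giselsson 2019).

**Lemma 2** *For $t\ge0$,*

$$W_{t+1}\le X_t-2\eta C_t+2\eta^2(A_t+H_t),\qquad nH_{t+1}=(n-1)H_t+A_t. \tag{15}$$

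*Proof* Condition on the history before step $t$. Let $a_i=\nabla l_i(x^t)-\nabla l_i(\hat x^*)$ and $b_i=\nabla l_i(\phi_i^t)-\nabla l_i(\hat x^*)$, with averages $\bar a$ and $\bar b$. Then

$$w^{t+1}-w^*=x^t-\hat x^*-\eta\big[a_j-(b_j-\bar b)\big].$$

The bracket has mean $\bar a$. Its second moment is at most $\frac2n\sum_i(\|a_i\|^2+\|b_i\|^2)$, since centering $b_j$ cannot increase its second moment. Expanding the square gives the first claim. The second holds because each $b_i$ is replaced by $a_i$ with probability $1/n$. □

Both theorems use $V_t=W_t+2\theta n\eta^2H_t$. By (12), $V_0\le2\eta B_\theta$.

### Proof of Theorem 1: general convex loss

Take $\theta=1$. By (15) and then (12),

$$V_s-V_{s+1}\ge W_s-X_s+2\eta C_s-4\eta^2A_s\ge(1-\tau)\big(W_s-X_s+2\eta C_s\big)\ge0.$$

Sum over $s=1,\dots,t$ and apply (14):

$$2\eta(1-\tau)\sum_{s=1}^t\big(\mathbb E[F(x^s)]-F(\hat x^*)-\delta\big)\le V_1\le V_0\le2\eta B_1.$$

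Convexity of $F$ gives (7). □

### Proof of Theorem 2: strongly convex loss

After averaging, (4) reads

$$C_t\ge\frac{A_t}L+\frac{\mu L}{L+\mu}\Big(X_t-\frac{A_t}{L^2}\Big).$$

The bracket is nonnegative by (12), and its coefficient is at least $\mu/2\ge\rho/(2\eta)$. With (8), this gives

$$2\eta C_t\ge\rho X_t+\frac{2\eta}L\Big(1-\frac\rho\tau\Big)A_t\ge\rho X_t+2\eta^2(1+\theta)A_t.$$

Since $1+\theta(n-1)=(1-\rho)\theta n$, it follows from (15) and $X_t\le W_t$ that

$$V_{t+1}\le X_t-2\eta C_t+2\eta^2(1+\theta)A_t+(1-\rho)\,2\theta n\eta^2H_t\le(1-\rho)V_t.$$

Also $2\eta C_t\le\tau X_t\le X_t$. The right side of (14) is therefore at most $W_t\le V_t\le2\eta(1-\rho)^tB_\theta$, which proves (9).

For $\rho=(1-\tau)\min\{\eta\mu,1/n\}$, we have $\rho/\tau\le(1-\tau)/2$ and $\theta\le1/\tau$, so (8) holds. □

### Verification of the original parameters in Corollary 1

This step only translates constants. In both parts, $\delta\le\epsilon/2$. By (10),

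$$\frac{S^0}{c_2}=\frac1{1-\tau\beta}\Big(\frac{X_0}\eta+2\beta(1-q)\,n\tau Q^0\Big). \tag{16}$$

(a) With $q=0$ and $\beta\ge1$, (16) is at least $2B_1/(1-\tau)$. The last term of (7) is thus at most $\epsilon/2$.

(b) Suppose first that $\beta$ satisfies (11), and take $\rho=1/\kappa\le\eta\mu$. Then $n\rho<1$. Since $1/\beta>\tau$, (11) gives $\theta\le2(1-q)/(\tau(1+\tau))$. Hence

$$\frac\rho\tau+\frac{\tau(1+\theta)}2\le\frac{q+\tau}2+\frac{1-q}{1+\tau}\le\frac{q+\tau}{1+\tau}+\frac{1-q}{1+\tau}=1,$$

which is (8). Condition (11) also gives $\theta\le2\beta(1-q)$, so $B_\theta\le S^0/c_2\le T^0/c_2$ by (16). The last term of (9) is thus at most $\epsilon$ for the stated $t$.

If no $\beta$ satisfies (11), apply Theorem 2 with its explicit $\rho$. It gives the required error for all $t$ beyond some $t_0$ that does not depend on $\beta$. If $x^0=\hat x^*$, the error bound holds for every $t\ge1$. Otherwise (16) tends to infinity as $\beta\uparrow1/\tau$, so some $\beta$ makes the stated count exceed $t_0$. □
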